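# The asymptotic bias–variance frontier of Gaussian regression with a low rank plus sparse predictor covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best compromise between bias and variance in estimating a dense vector of $p$ regression coefficients from $n$ Gaussian observations, as $p/n\to\gamma\in(0,\infty)$. The signal variance is bounded. The unknown predictor covariance is the sum of a well-conditioned, sufficiently sparse matrix and an incoherent positive semidefinite matrix of rank at most a fixed $r$, whose eigenvalues may have any size. Our lower bound applies to every estimator, in the worst case over the orientation of loadings and coefficients. A data-driven signed combination of ridge estimators attains it.

The zero-bias endpoint is a Gauss–Markov theorem that remains valid for $p>n$. The least worst-case variance of an asymptotically unbiased estimator satisfies $V_r=\gamma(\sigma_+^2+V_{r-1})$, where $\sigma_+^2$ is the largest noise variance allowed and $V_0$ is explicit. If instead the rank diverges, or the sparse part may have $n^{1/2+\eta}$ nonzeros per row for some $\eta>0$, this variance is infinite for $\gamma\ge1$ and equals that of least squares for $\gamma<1$.

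**KEYWORDS:** bias–variance trade-off, factor model, Gauss–Markov theorem, high dimension, sparsity

## 1 | INTRODUCTION

Consider an $n\times p$ predictor matrix $X$ and a response $y=X\beta+\varepsilon$. When $p<n$, the ordinary least squares (OLS) estimator

$$\hat\beta_{OLS}=\hat\Sigma^{-1}\hat\sigma_{XY},\qquad \hat\Sigma=X'X/n,\quad \hat\sigma_{XY}=X'y/n,$$

is unbiased, and the Gauss–Markov theorem makes its variance the usual benchmark. Under a Gaussian design this variance diverges as $p/n\to1$, and for $p>n$ the estimator is undefined. Ridge regression remains stable, but it can be heavily biased.

Farnè and Montanari (2023) looked for an intermediate solution. They assumed that the predictor covariance $\Sigma$ is low rank plus sparse, and replaced $\hat\Sigma$ by a nuclear norm plus $l_1$ norm penalized estimate. Their estimator, ALCE-reg, aims at negligible bias with moderate variance. This raises two questions. Which combinations of bias and variance does the structure make possible? In particular, how small can the variance be if the bias has to vanish?

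We answer both questions, with exact constants, for Gaussian data with $p/n\to\gamma$, fixed rank and a rank–sparsity incoherence condition. The difficulty comes from factors below the spectral detection threshold (Baik et al., 2005). Their loadings cannot be estimated consistently, but ignoring them creates bias. We show that this bias can still be removed, and we compute the least possible cost of removing it.

Several lines of work are close to ours.

- For known covariance, Dicker (2016) proved that ridge regression is asymptotically minimax. Bellec and Zhang (2023) studied debiased versions of penalized estimators. Our case $r=0$ essentially follows from such results, so the new content concerns unknown factors. Li and Sur (2023) developed debiasing for rotationally invariant designs.
- Lecoiu et al. (2026) found the spectral shrinkage rule of least risk under a spiked covariance, and showed that it is rational. T. Lu et al. (2026) approximated optimal spectral rules by Krylov methods. These works optimize total risk within a class of spectral estimators. We separate bias from variance and compare with all estimators.
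- Kong and Valiant (2018) and J. Lu (2026) estimated scalar functionals under unstructured covariance. The latter obtained the minimax rate for a linear functional by combining ridge estimators with complex penalties. The disc in our variational problem also appears there.
- Low (1995) and Derumigny and Schmidt-Hieber (2023) proved bias–variance lower bounds in nonparametric and sequence models.

Section 2 defines the model and the quantities that describe the frontier. Section 3 presents the estimator and the results. Section 4 evaluates the formulas, and Section 5 concludes. All proofs are in Sections S1–S4.

### 1.1 | Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|v\|_\Sigma^2=v'\Sigma v$. The largest number of nonzeros in a row of $S$ is $\|S\|_{0,v}$. The orthogonal projector onto the range of $L$ is $P_L$, and $\delta_s$ is the unit mass at $s$.

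The space $H^2$ consists of the real power series $g(\zeta)=\sum_{j\ge0}g^{(j)}\zeta^j$ with $\|g\|^2=\sum_j(g^{(j)})^2<\infty$. This is also the $L^2$ norm on the unit circle. For $0\le a<1$, $\mathsf P_a$ is the Poisson probability measure of the point $a$ on that circle.

## 2 | THEORETICAL FRAMEWORK

The rows of $X$ are independent $N(0,\Sigma)$ vectors, and

$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n)\text{ independent of }X,\qquad \Sigma=L+S. \tag{1}$$

Throughout, $p/n\to\gamma\in(0,\infty)$. Fix $\kappa>1$, $\tau>0$ and $0<\sigma_-<\sigma_+$. Let $\Theta_n$ be the set of $\theta=(S,L,\beta,\sigma)$ such that

$$L\succeq0,\qquad \operatorname{rk}(L)\le r,\qquad \max_j(P_L)_{jj}\le\xi_n^2,$$

$$\kappa^{-1}I\preceq S\preceq\kappa I,\qquad \|S\|_{0,v}\le d_n,\qquad \beta'\Sigma\beta\le\tau^2,\qquad \sigma\in[\sigma_-,\sigma_+].$$

We always take $d_n\ge1$ and $\xi_n\sqrt{p/\log p}\to\infty$, so that randomly oriented loadings are allowed. There is no sparsity condition on $\beta$ and no condition on the size of the nonzero eigenvalues of $L$.

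**Assumption 1.** The rank bound $r$ is fixed and $d_n\xi_n\to0$.

The second requirement is a rank–sparsity incoherence condition in the sense of Chandrasekaran et al. (2011). For suitable $\xi_n$, it permits any $d_n=o(\sqrt{n/\log n})$.

For an estimator $\hat\beta$, put

$$\operatorname{Bias}_\theta^2(\hat\beta)=\|\mathbb E_\theta\hat\beta-\beta\|_\Sigma^2,\qquad \operatorname{Var}_\theta(\hat\beta)=\mathbb E_\theta\|\hat\beta-\mathbb E_\theta\hat\beta\|_\Sigma^2 .$$

Their sum is the excess prediction risk. Undefined moments are counted as infinite.

**Definition 1.** A sequence of estimators is *asymptotically unbiased* if $\sup_{\theta\in\Theta_n}\operatorname{Bias}^2_\theta\to0$.

For each $\theta$ there are orthonormal vectors $u_1,\dots,u_{r+1}$, numbers $s_k\ge1$ with $s_1=1$, and weights $\omega_k\ge0$ such that

$$S^{-1/2}\Sigma S^{-1/2}=I+\sum_{k\ge1}(s_k-1)u_ku_k',\qquad S^{1/2}\beta=\sum_{k\ge1}\sqrt{\omega_k/s_k}\,u_k. \tag{2}$$

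Thus $\omega_k$ is the signal variance carried by $u_k$, and $u_1$ carries the part outside the factor space. We treat the noise as one more component, with $s_0=0$ and $\omega_0=\sigma^2$.

**Definition 2.** The *profile* of $\theta$ is the measure $\omega_\theta=\sum_{k=0}^{r+1}\omega_k\delta_{s_k}$. The *orbit* $\mathcal O(\theta)$ consists of the elements of $\Theta_n$ obtained by changing only the frame $(u_k)$ in (2).

Let $\mathcal P$ be the set of all such measures with $\sum_{k\ge1}\omega_k\le\tau^2$ and $\sigma\in[\sigma_-,\sigma_+]$, where we also allow $s_k=\infty$ for $k\ge2$. It is compact under weak convergence on $[0,\infty]$.

We now attach a matrix to each $\omega\in\mathcal P$. Discard any mass at infinity, and relabel the distinct atoms as $0=s_0<s_1<\dots<s_m$, with masses $\omega_k>0$. Set

$$z_k=\frac{1-s_k}{\sqrt\gamma},\qquad \Pi_k(\zeta)=\prod_{l\ne k}(\zeta-z_l),\qquad 0\le k\le m .$$

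The $\Pi_k$ have no common zero. By the Fejér–Riesz theorem, there is a unique real polynomial $A$ of degree at most $m$, with $A(0)>0$ and no zero in the closed unit disc, such that

$$|A(\zeta)|^2=\sum_{k=0}^m\omega_k|\Pi_k(\zeta)|^2\qquad\text{for }|\zeta|=1. \tag{3}$$

Define

$$\alpha_k=\frac{A(z_k)}{\Pi_k(z_k)},\qquad M_{kl}=\frac{\alpha_k\alpha_l-\omega_k\mathbb 1(k=l)}{1-z_kz_l}. \tag{4}$$

Entries with a zero denominator are defined by continuity in $(z_0,\dots,z_m)$. Lemma 1 shows that this is possible and that $M\succeq0$. Finally, for $w>0$, let

$$J_w(\omega)=\min_{b\in\mathbb R^{m+1},\ b_0=1}\Big\{b'Mb+w\sum_{k\ge1}\omega_kb_k^2\Big\},\qquad V(\omega)=M_{00}. \tag{5}$$

Here $b_k$ will be the relative bias along the $k$th component, and $b'Mb$ the least variance compatible with these biases. As $w\to\infty$, $J_w(\omega)$ increases to $V(\omega)$.

## 3 | ESTIMATION FRAMEWORK

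Given $w>0$ and an integer $K\ge1$, we construct an estimator in three steps.

**Step 1: the sparse component.** Soft-threshold the entries of $\hat\Sigma(I+\xi_n\hat\Sigma)^{-1}$ at level $\sqrt{\xi_n/d_n}$. Clip the eigenvalues of the result to $[\kappa^{-1},\kappa]$, and call the matrix $T$.

**Step 2: ridge fits and the profile.** For $i\ge1$, put

$$\mu_i=\gamma+\frac1i,\qquad \lambda_i=\mu_i\Big(1-\frac{\gamma}{1+\mu_i}\Big)>0,\qquad \hat\beta_i=(\hat\Sigma+\lambda_iT)^{-1}\hat\sigma_{XY}.$$

Let $\hat H_0=\|y\|^2/n$ and $\hat H_i=y'(XT^{-1}X'+n\lambda_iI)^{-1}y$. Their population counterparts are $H_0(\omega)=\omega([0,\infty])$ and $H_i(\omega)=\int(s+\mu_i)^{-1}d\omega(s)$. Let $\hat\omega$ be a measurable minimizer over $\mathcal P$ of

$$\sum_{i=0}^n2^{-i}\min\{1,|\hat H_i-H_i(\omega)|\}.$$

**Step 3: the combination.** For $c\in\mathbb R^K$, define

$$\begin{aligned}\mathcal J_w(c,\omega)={}&\sum_{i,l\le K}\frac{\gamma c_ic_l}{(1+\mu_i)(1+\mu_l)-\gamma}\int\frac{\mu_i\mu_l\,d\omega(s)}{(s+\mu_i)(s+\mu_l)}\\&+w\int_{[1,\infty]}\Big(1-\sum_{i\le K}\frac{c_is}{s+\mu_i}\Big)^2d\omega(s).\end{aligned} \tag{6}$$

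Let $\hat c$ minimize $\mathcal J_w(c,\hat\omega)+\|c\|^2/K$, and set $\hat\beta^{w,K}=\sum_{i\le K}\hat c_i\hat\beta_i$.

The loadings are never estimated. The first theorem shows that no other procedure achieves a better compromise.

**Theorem 1 (bias–variance frontier).** *Suppose that Assumption 1 holds, and fix $w>0$.*

*(i) For all estimators $\hat\beta_n$ and all $\theta_n\in\Theta_n$,*

$$\liminf_n\Big[\sup_{\theta\in\mathcal O(\theta_n)}\{\operatorname{Var}_\theta(\hat\beta_n)+w\operatorname{Bias}_\theta^2(\hat\beta_n)\}-J_w(\omega_{\theta_n})\Big]\ge0 .$$

*(ii) There is a deterministic sequence $K_n$ such that $\hat\beta_n=\hat\beta^{w,K_n}$ satisfies*

$$\limsup_n\ \sup_{\theta\in\Theta_n}\big[\operatorname{Var}_\theta(\hat\beta_n)+w\operatorname{Bias}^2_\theta(\hat\beta_n)-J_w(\omega_\theta)\big]\le0 .$$

The supremum in (i) is needed because an estimator can be tailored to one orientation. Both terms in (5) are convex in $b$, so varying $w$ traces the whole frontier. Its zero-bias endpoint is as follows.

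**Theorem 2 (a Gauss–Markov theorem for every $\gamma$).** *Suppose that Assumption 1 holds.*

*(i) If $\hat\beta_n$ is asymptotically unbiased, $\theta_n\in\Theta_n$ and $\omega_{\theta_n}\to\omega$, then*

$$\liminf_n\sup_{\theta\in\mathcal O(\theta_n)}\operatorname{Var}_\theta(\hat\beta_n)\ge V(\omega).$$

*(ii) There are deterministic $w_n,K_n$ such that $\hat\beta_n^*=\hat\beta^{w_n,K_n}$ is asymptotically unbiased and*

$$\limsup_n\sup_{\theta\in\Theta_n}[\operatorname{Var}_\theta(\hat\beta_n^*)-V(\omega_\theta)]\le0.$$

One estimator is therefore optimal at every fixed profile. For $\gamma\ne1$, (4) gives $V=\gamma(\alpha_0^2-\sigma^2)/(\gamma-1)$. For $\gamma>1$, the Poisson–Jensen formula applied to $A/\Pi_0$ gives

$$\alpha_0^2=\exp\Big\{\int\log\Big(\sigma^2+\sum_{k\ge1}\omega_k\frac{|\zeta-z_0|^2}{|\zeta-z_k|^2}\Big)d\mathsf P_{z_0}(\zeta)\Big\}\prod_{k:\ 1\le s_k<1+\sqrt\gamma}\frac{(\gamma+s_k-1)^2}{\gamma s_k^2}. \tag{7}$$

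Every factor in the product exceeds one. The product runs over the distinct signal-carrying eigenvalues below the detection threshold $1+\sqrt\gamma$.

The worst case has a simpler form. For $t>0$, let $v(t,\sigma^2)$ be the positive root of

$$v=\gamma\Big(\sigma^2+\frac{tv}{t+v}\Big). \tag{8}$$

**Theorem 3 (the cost of $r$ factors).** *Under Assumption 1, every asymptotically unbiased sequence satisfies $\liminf_n\sup_{\Theta_n}\operatorname{Var}_\theta\ge V_r$, where*

$$V_r=\gamma^r\,v(\tau^2,\sigma_+^2)+\sigma_+^2\sum_{j=1}^r\gamma^j. \tag{9}$$

*Moreover, $\sup_{\Theta_n}\operatorname{Var}_\theta(\hat\beta_n^*)\to V_r$.*

For $\gamma<1$, $V_r$ is strictly below the OLS value $\sigma_+^2\gamma/(1-\gamma)$. It grows linearly in $r$ at $\gamma=1$ and exponentially for $\gamma>1$.

The worst case is approached by very weak factors, whose bias is small but expensive to remove entirely. Exponential growth is not confined to that limit. By (7), it also occurs when the $r$ eigenvalues are distinct, carry signal and lie in a fixed compact subinterval of $(1,1+\sqrt\gamma)$.

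Diverging factor eigenvalues, as assumed by Farnè and Montanari (2023), have no asymptotic cost.

**Corollary 1.** *Suppose that Assumption 1 holds. Let the profiles of $\theta_n$ have fixed masses $\sigma^2$ at $0$ and $t>0$ at $1$, and let all other atoms tend to infinity. Among asymptotically unbiased estimators, the least limiting value of $\sup_{\mathcal O(\theta_n)}\operatorname{Var}_\theta$ is $v(t,\sigma^2)$, and $\hat\beta_n^*$ attains it.*

Section 3 of that paper assigns an OLS-type variance formula to ALCE-reg. In our norm, such a formula corresponds to $\gamma\sigma^2$. Since $v(t,\sigma^2)>\gamma\sigma^2$, no asymptotically unbiased estimator reaches that value over these orbits.

Conversely, the ideal plug-in estimator $\Sigma^{-1}\hat\sigma_{XY}$ has variance $\{p\sigma^2+(p+1)\beta'\Sigma\beta\}/n$, by the Gaussian fourth-moment formula. As $v(t,\sigma^2)<\gamma(\sigma^2+t)$, the estimator $\hat\beta_n^*$ strictly improves on it in the setting of Corollary 1.

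The last result shows that the restrictions on rank and sparsity cannot be relaxed much. It does not use Assumption 1.

**Theorem 4.** *Suppose that $r=r_n\to\infty$, or that $d_n\ge n^{1/2+\eta}$ for some fixed $\eta>0$. In the second case, $r=0$ is allowed. Every asymptotically unbiased sequence satisfies*

$$\liminf_n\sup_{\Theta_n}\operatorname{Var}_\theta\ge\begin{cases}\sigma_+^2\gamma/(1-\gamma),&\gamma<1,\\ \infty,&\gamma\ge1.\end{cases}$$

*For $\gamma<1$, OLS attains the bound.*

## 4 | NUMERICAL ILLUSTRATION

Table 1 evaluates the limiting formulas for $\sigma_+^2=1$ and $\tau^2=100$, which matches the signal-to-noise ratio used by Farnè and Montanari (2023). No simulation is involved.

**TABLE 1** Limiting worst-case variances.

| $\gamma$ | OLS | $\Sigma^{-1}\hat\sigma_{XY}$, true $\Sigma$ | $V_0$ | $V_1$ | $V_2$ |
|---|---|---|---|---|---|
| 0.4 | 0.667 | 40.4 | 0.664 | 0.665 | 0.666 |
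| 1 | infinite or undefined | 101 | 10.5 | 11.5 | 12.5 |
| 2 | undefined | 202 | 104 | 210 | 422 |
| 5 | undefined | 505 | 406 | 2036 | 10186 |

At $\gamma=0.4$, OLS is almost optimal. At $\gamma=1$, the structure permits vanishing bias with a variance far below the signal variance. At $\gamma=5$, vanishing bias is very expensive, and a finite $w$ is the natural choice.

## 5 | CONCLUSIONS

Under Assumption 1, the asymptotic bias–variance frontier of Gaussian regression is described by the matrix (4), and signed combinations of ridge estimators attain it. Asymptotically unbiased estimation with bounded variance is possible for every $\gamma$, even when the loadings cannot be recovered. For $\gamma>1$, its worst-case cost is exponential in the number of factors.

The results are first-order limits, and the sequences $w_n,K_n$ come from a diagonal argument without explicit rates. We have not treated non-Gaussian designs, coherent loadings, or sparsity levels between $\sqrt{n/\log n}$ and $n^{1/2+o(1)}$.

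## SUPPORTING INFORMATION

Constants $C$ may depend on the fixed parameters, but not on $n$ or $\theta$.

### S1 | The variational problem

Given real nodes $z_0,\dots,z_m$ and $b\in\mathbb R^{m+1}$, call $g_0,\dots,g_m\in H^2$ *feasible for $b$* if

$$\psi(\zeta)=b_k+(\zeta-z_k)g_k(\zeta)\quad\text{does not depend on }k. \tag{10}$$

The next proof uses the completion of squares from linear quadratic control (Anderson & Moore, 1990).

**Lemma 1.** *For distinct nodes and positive weights, the minimum of $\sum_k\omega_k\|g_k\|^2$ over families feasible for $b$ equals $b'Mb$. It is continuous in the nodes and weights.*

*Proof.* Let $\Pi=\prod_k(\zeta-z_k)$, and let $q$ be the polynomial of degree at most $m$ with $q(z_k)=b_k$. Under (10), every $(\psi-q)/(\zeta-z_k)$ lies in $H^2$. By partial fractions, so does $h=(\psi-q)/\Pi$. Hence the feasible families are exactly

$$g_k=\frac{q-b_k}{\zeta-z_k}+\Pi_kh,\qquad h\in H^2. \tag{11}$$

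The function (3) is bounded away from zero on the circle. The minimum over $h$ therefore exists, and is a quadratic form in $b$ that depends continuously on the nodes and weights. We may thus assume that $z_kz_l\ne1$ for all $k,l$.

We have $A/\Pi=\sum_k\alpha_k/(\zeta-z_k)$. Dividing (3) by $|\Pi|^2$ gives the rational identity

$$\sum_{k,l}\frac{\alpha_k\alpha_l-\omega_k\mathbb 1(k=l)}{(\zeta-z_k)(1-z_l\zeta)}=0 .$$

Its residues at the points $z_k$ show that $M\mathbf 1=0$. With $D=\operatorname{diag}(z_k)$ and $\Omega=\operatorname{diag}(\omega_k)$, (4) reads $DMD=M+\Omega-\alpha\alpha'$.

Put $a_0=b$ and $a_j=(g_k^{(j-1)})_k$ for $j\ge1$. Condition (10) says that $a_{j-1}-Da_j$ is a multiple of $\mathbf 1$ for every $j\ge1$. Therefore

$$a_{j-1}'Ma_{j-1}=a_j'Ma_j+a_j'\Omega a_j-(\alpha'a_j)^2 .$$

Summing over $j$ and using $a_j\to0$, we obtain

$$\sum_k\omega_k\|g_k\|^2=b'Mb+\Big\|\sum_k\alpha_kg_k\Big\|^2 .$$

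By (11), $\sum_k\alpha_kg_k$ is a polynomial plus $Ah$. Since $1/A$ is bounded on the disc, some $h\in H^2$ makes it vanish. ∎

It follows that

$$J_w(\omega)=\min\Big\{\sum_{k\ge0}\omega_k\|g_k\|^2+w\sum_{k\ge1}\omega_kb_k^2:\ b_0=1,\ (g_k)\text{ feasible for }b\Big\}. \tag{12}$$

This remains true if an atom is listed several times with its mass divided. Indeed, taking the weighted average of $(b_k,g_k)$ over equal nodes preserves (10) and does not increase the cost.

Put $J_{w,K}(\omega)=\min_{c\in\mathbb R^K}\{\mathcal J_w(c,\omega)+\|c\|^2/K\}$, and let $c_K(\omega)$ be the minimizer. The objective is a strictly convex quadratic with continuous coefficients, so both are continuous on $\mathcal P$.

**Lemma 2.** *The function $J_w$ is continuous on $\mathcal P$, and $J_{w,K}\to J_w$ uniformly as $K\to\infty$.*

*Proof.* Put $\rho_i=\sqrt\gamma/(1+\mu_i)\in(0,1)$. Substitute $s=1-\sqrt\gamma\zeta$ in $\psi_c=1-\sum_ic_is/(s+\mu_i)$. The resulting functions of $\zeta$ are exactly the rational functions that are finite at infinity, equal $1$ at $z_0$, and have only simple poles, located among the $1/\rho_i$.

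At a node $z_k$,

$$\frac{\psi_c(\zeta)-\psi_c(z_k)}{\zeta-z_k}=\sum_ic_i\frac{\mu_i}{s_k+\mu_i}\frac{\rho_i}{1-\rho_i\zeta}.$$

The first term of (6) is the $\omega$-weighted sum of the squared norms of these functions. Thus $\mathcal J_w(c,\omega)\ge J_w(\omega)$ by (12).

Conversely, take an optimal $(b,g,\psi)$ in (12), and let $R=\prod_{i\le m+1}(1-\rho_i\zeta)$. The function $R\psi$ satisfies (10) with values $R(z_k)b_k$. Hence $R\psi=q+\Pi h$ with $\deg q\le m$ and $h\in H^2$.

The points $\rho_i$ accumulate inside the disc, so the kernels $1/(1-\rho_i\zeta)$, $i>m+1$, span a dense subspace of $H^2$. Approximate $h$ by $\tilde h$ in this span. Then $(q+\Pi\tilde h)/R$ is one of the functions $\psi_c$. It takes the values $b_k$ at $z_k$ and vanishes at infinity. Its divided differences differ from $g_k$ by $\Pi_k(\tilde h-h)/R$. This proves that $J_{w,K}\downarrow J_w$ pointwise, so $J_w$ is upper semicontinuous.

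For lower semicontinuity, let $\omega^{(n)}\to\omega$ and take optimal families in (12). Their costs are at most $w\tau^2$, since $\psi\equiv1$ is allowed. Pass to a subsequence along which the atoms and masses converge. Retain the atoms with a finite limit and a positive limiting mass.

For these atoms, $(b_k,g_k)$ is bounded. Weak limits satisfy (10) and do not increase the cost. Hence $\liminf J_w(\omega^{(n)})\ge J_w(\omega)$. Dini's theorem completes the proof. ∎

**Lemma 3.** *We have $\sup_{\mathcal P}V=V_r$. The supremum is approached when $\sigma=\sigma_+$ and $r+1$ distinct signal atoms, with fixed positive masses of total $\tau^2$, tend to $1$.*

*Proof.* First take $\omega=\sigma^2\delta_0+t\delta_1$. Since $M\mathbf 1=0$, (4) gives

$$\alpha_0^2=\sigma^2+(1-1/\gamma)V,\qquad \alpha_1^2=t+V,\qquad \alpha_0\alpha_1=-V.$$

Eliminating $\alpha$ yields (8). Thus $V(\sigma^2\delta_0+t\delta_1)=v(t,\sigma^2)$.

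By Lemma 1, $V$ is nondecreasing in $\sigma$, so take $\sigma=\sigma_+$. Suppose that $\gamma\ne1$. Put $a=\min(z_0,1/z_0)$ and $G=A(a)^2/\Pi_0(a)^2$.

For $k\ge1$ we have $z_k\le0$. On the circle, both $|\zeta-z_k|/(a-z_k)$ and $1/(a-z_k)$ are therefore at most $1/a$. By (3),

$$\frac{|A(\zeta)|^2}{\Pi_0(a)^2}\le a^{-2m}\big(\sigma^2+\tau^2|\zeta-z_0|^2\big).$$

Take logarithms and integrate against $\mathsf P_a$. Since $A$ has no zero in the disc and $m\le r+1$, we get $G\le a^{-2r}G_0$, where $G_0$ is the value at $\sigma^2\delta_0+\tau^2\delta_1$. Equality holds in the limit described in the lemma.

If $\gamma>1$, then $\alpha_0^2=G$ and $a^{-2}=\gamma$. If $\gamma<1$, evaluate the identity $A(\zeta)A(1/\zeta)=\sum_k\omega_k\Pi_k(\zeta)\Pi_k(1/\zeta)$ at $z_0$. This gives $\alpha_0^2=\sigma^4/G$, while $a^2=\gamma$. In both cases, substitution in $V=\gamma(\alpha_0^2-\sigma^2)/(\gamma-1)$ proves the claim.

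At $\gamma=1$, the upper bound follows by continuity in $z_0$. To see that it is sharp, note that the coefficients of $A$ depend smoothly on the parameters while (3) is positive on the circle. This follows from the Poisson representation of $\log A$.

Thus $\alpha_0^2-\sigma^2$ is smooth near $z_0=1$, $z_1=\dots=z_m=0$. By (3), it vanishes whenever $z_0=1$. Its quotient by $1-z_0^2$ is therefore jointly continuous there, and the two limits may be interchanged. ∎

### S2 | The lower bound

We use the following form of the theorem of Marčenko and Pastur (1967). Let $Z$ be an $n\times p$ standard Gaussian matrix multiplied on the right by a projector of bounded corank, and put $\Gamma=Z'Z/n$. For continuous $f$ on $[0,\infty)$ of polynomial growth,

$$\frac1p\operatorname{tr}\{\Gamma f(\Gamma)\}\to\int f\,d\varsigma,\qquad d\varsigma(x)=\frac{\sqrt{\{4\gamma-(x-1-\gamma)^2\}_+}}{2\pi\gamma}\,dx, \tag{13}$$

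in every $L^q$ with $q<\infty$. All moments of $\|\Gamma\|$ are bounded. The orthonormal polynomials of the semicircle law $\varsigma$ are given by

$$Q_{-1}=0,\qquad Q_0=1,\qquad \frac{1+\gamma-x}{\sqrt\gamma}\,Q_j=Q_{j+1}+Q_{j-1}. \tag{14}$$

The next proposition shows that every estimator generates a feasible family. Its proof combines integration by parts, as in the van Trees inequality (Gill & Levit, 1995), with a Lanczos-type orthogonalization. Montanari and Wu (2022) used orthogonalization for lower bounds within the class of first-order algorithms.

**Proposition 1.** *Fix $m\ge1$, and let $U=(u_1,\dots,u_m)$ be a uniformly distributed orthonormal frame. Given $U$, let the data follow (1) and (2), with $S=I$ and $m$ terms in the sums. Suppose that the $s_k$, $k\ge1$, converge in $[1,\infty)$ and that the $\omega_k$, $k\ge0$, have finite positive limits. Denote the limits by the same letters.*

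*Let $\hat\beta$ be a possibly randomized estimator and $\bar\beta$ a function of $U$, both bounded in $L^2$. Every subsequence has a further subsequence along which the limits*

$$b_k=1-\lim\sqrt{s_k/\omega_k}\;\mathbb E\,u_k'\hat\beta,\qquad k\ge1,$$

*exist, and some family feasible for $(1,b_1,\dots,b_m)$ satisfies*

$$\sum_{k=0}^m\omega_k\|g_k\|^2\le\lim\mathbb E\|\hat\beta-\bar\beta\|^2 .$$

*Proof.* Write $\approx$ when the norm of the difference tends to zero in every $L^q$ with $q<\infty$.

*An orthonormal system.* Put $P=I-UU'$, $Z=XP$, $f_0=\varepsilon/\sigma$ and $f_k=Xu_k/\sqrt{s_k}$. Given $U$, the $f_k$ are independent standard Gaussian vectors, independent of $Z$. For $0\le k\le m$ and $j\ge1$, define

$$e_{k,j}=Q_{j-1}(\Gamma)Z'f_k/\sqrt{np}.$$

Also set $e_{0,0}=0$ and $e_{k,0}=-\sqrt{s_k}\,u_k$ for $k\ge1$. By (13) and concentration of Gaussian quadratic forms,

$$\mathbb E(e_{k,j}\mid U)=0,\qquad e_{k,i}'e_{l,j}\approx\mathbb 1(k=l,\ i=j)\qquad(i,j\ge1). \tag{15}$$

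*The action of the sample covariance.* Since $X=Z+\sum_{l\ge1}\sqrt{s_l}f_lu_l'$, we have, for $j\ge1$,

$$\hat\Sigma e_{k,j}=\Gamma e_{k,j}+\sqrt{p/n}\sum_{l\ge1}\sqrt{s_l}\,(e_{l,1}'e_{k,j})u_l.$$

For $k\ge1$, we also have $\hat\Sigma u_k\approx s_ku_k+\sqrt{\gamma s_k}\,e_{k,1}$. Let $\mathcal T=\{(1+\gamma)I-\hat\Sigma\}/\sqrt\gamma$. By (14) and (15),

$$\mathcal Te_{k,j}\approx e_{k,j+1}+e_{k,j-1}\quad(j\ge1),\qquad \mathcal Te_{k,0}\approx(\sqrt\gamma+z_k)e_{k,0}+(1-\sqrt\gamma z_k)e_{k,1}.$$

Both relations also hold for $k=0$. Put $\phi_{k,j}=(e_{k,j}-z_ke_{k,j+1})/\sqrt{\omega_k}$. Then

$$\mathcal T\phi_{k,0}\approx\sqrt\gamma\,\phi_{k,0}+\phi_{k,1},\qquad \mathcal T\phi_{k,j}\approx\phi_{k,j+1}+\phi_{k,j-1}\quad(j\ge1). \tag{16}$$

The coefficients in (16) do not depend on $k$.

*An information identity.* Up to terms free of $U$, the log-likelihood is

$$\Lambda(U)=\frac12\sum_{k\ge1}(1-s_k^{-1})\|Xu_k\|^2-\frac{\|y-X\beta\|^2}{2\sigma^2}.$$

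Given the other columns, $u_k$ is uniform on a sphere of dimension $p-m$, whose tangent projector is $P$. For smooth $F$, integration by parts on this sphere gives $\int P\nabla F=(p-m)\int u_kF$. Taking $F=e^\Lambda$, we obtain

$$\mathbb E\{P\nabla_{u_k}\Lambda-(p-m)u_k\mid X,y\}=0 .$$

Direct differentiation gives

$$P\nabla_{u_k}\Lambda=\sqrt{np}\,\Big\{\frac{s_k-1}{\sqrt{s_k}}\,e_{k,1}+\frac{\sqrt{\omega_k/s_k}}{\sigma}\,e_{0,1}\Big\}.$$

Multiplying the identity by $\sqrt{s_k/\omega_k}/p$ shows that $\mathbb E(\phi_{k,0}-\phi_{0,0}\mid X,y)\approx0$. The matrix $\mathcal T$ is a function of the data, and its norm has bounded moments. Induction using (16) therefore gives

$$\mathbb E(\phi_{k,j}-\phi_{0,j}\mid X,y)\approx0\qquad\text{for every fixed }j\ge0. \tag{17}$$

*Conclusion.* By a diagonal argument, assume that $\mathbb E\|\hat\beta-\bar\beta\|^2$ converges and that all the limits $a_{k,j}=\lim\mathbb E\,\hat\beta'e_{k,j}/\sqrt{\omega_k}$ exist. Then $a_{k,0}=b_k-1$, with $b_0=1$. By (17) and the Cauchy–Schwarz inequality, $a_{k,j}-z_ka_{k,j+1}$ does not depend on $k$.

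By (15), replacing $\hat\beta$ by $\hat\beta-\bar\beta$ does not change $a_{k,j}$ for $j\ge1$. Bessel's inequality, first applied to finitely many $j$, gives

$$\sum_k\omega_k\sum_{j\ge1}a_{k,j}^2\le\lim\mathbb E\|\hat\beta-\bar\beta\|^2 .$$

The functions $g_k=\sum_{j\ge0}a_{k,j+1}\zeta^j$ thus lie in $H^2$ and satisfy (10). ∎

**Proof of Theorem 1(i).** Pass to a subsequence along which the supremum tends to a finite limit $\ell$ and all $s_k,\omega_k$ in (2) converge. Call the limiting profile $\omega$. By Lemma 2, it suffices to prove that $\ell\ge J_w(\omega)$.

Whiten by $S$, so that $\Sigma\succeq I$. Let $\mathcal K$ contain the indices $k\ge1$ with finite limiting $s_k$ and positive limiting $\omega_k$. If $\mathcal K$ is empty, then $J_w(\omega)=0$ and there is nothing to prove.

For a uniform frame, concentration on the sphere gives $\max_{j,k}|(S^{1/2}u_k)_j|\le C\sqrt{\log p/p}$ with probability tending to one. Since $S$ is well-conditioned, the rotated parameter lies in $\Theta_n$ except with a probability $\epsilon_n\to0$.

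By Fubini's theorem, fix the vectors $u_k$, $k\notin\mathcal K$, so that the conditional failure probability is at most $\epsilon_n$. Their scores $Xu_k$ are independent of the remaining predictors and of $\varepsilon$, and their contribution to $y$ is known. They therefore act as external randomization. On the orthogonal complement of these vectors, we have the model of Proposition 1.

Project $\hat\beta_n$ onto the Euclidean ball of radius $R_n$, where $R_n\to\infty$ and $R_n^2\epsilon_n\to0$. Call the result $\tilde\beta$. Projection is 1-Lipschitz, so it does not increase the Euclidean variance. On the orbit, second moments are bounded, so it changes the mean by at most $C/R_n$.

With $\bar\beta=\mathbb E(\tilde\beta\mid U)$, Jensen's inequality now gives

$$\mathbb E\|\tilde\beta-\bar\beta\|^2+w\sum_{k\in\mathcal K}s_k\{\mathbb E\,u_k'(\tilde\beta-\beta)\}^2\le\ell+o(1).$$

Apply Proposition 1 to the components in the orthogonal complement. Along the resulting subsequence, the sum tends to $\sum_{k\in\mathcal K}\omega_kb_k^2$. Formula (12) gives $\ell\ge J_w(\omega)$. ∎

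This proof does not use the condition $d_n\xi_n\to0$.

### S3 | The upper bound

**Lemma 4.** *Under Assumption 1, $\|T-S\|\to0$ in probability, uniformly over $\Theta_n$.*

*Proof.* Write $\xi=\xi_n$ and $L=BB'$, with $B$ of full column rank. Represent $X=FB'+E$, where $F$ is standard Gaussian and $E$ is independent of $F$, with independent $N(0,S)$ rows. Put $G=(F'F/n)^{1/2}$ and $\bar F=F(F'F)^{-1/2}$. Then $\hat\Sigma=\tilde B\tilde B'+N$, where

$$\tilde B=BG+\Xi,\qquad \Xi=E'\bar F/\sqrt n,\qquad N=E'(I-\bar F\bar F')E/n .$$

If $L=0$, the terms involving $\tilde B$ are absent.

Given $F$, the columns of $\Xi$ are independent $N(0,S/n)$ vectors. Gaussian and Wishart tail bounds show that, with probability tending to one,

$$\|N\|+\|\Xi\|\le C,\qquad \|N-S\|_\infty+\|\Xi\|_\infty\le\xi,\qquad \|a\|\le C\|(I-P_L)\Xi a\|\ \text{ for all }a.$$

On this event, $\|a\|+\|BGa\|\le C\|\tilde Ba\|$. Incoherence then gives $\|\tilde Ba\|_\infty\le C\xi\|\tilde Ba\|$. An orthonormal basis $W$ of the range of $\tilde B$ therefore has rows of norm at most $C\xi$.

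Let $R=(I+\xi N)^{-1}$, so that $\|R-I\|\le C\xi$. The Woodbury identity gives

$$\hat\Sigma(I+\xi\hat\Sigma)^{-1}=NR+R\tilde B(I+\xi\tilde B'R\tilde B)^{-1}\tilde B'R .$$

The last term lies between $0$ and $2\xi^{-1}RWW'R$ in the semidefinite order. The rows of $RW$ have norm at most $C\xi$, so the entries of this term are $O(\xi)$. Also $\|NR-N\|\le C\xi$. Hence the matrix thresholded in Step 1 is within $C\xi$ of $S$ in every entry.

The threshold $\sqrt{\xi/d_n}$ eventually exceeds $C\xi$. As in Bickel and Levina (2008), the thresholded matrix is supported on the support of $S$. Its spectral error is at most $2d_n\sqrt{\xi/d_n}\to0$. Clipping at most doubles this error. ∎

The next lemma is a ridge calculation of the type in Dobriban and Wager (2018). We give a direct proof because the factor eigenvalues may diverge.

**Lemma 5.** *Under Assumption 1, for fixed $w$ and $K$,*

$$\limsup_n\sup_{\Theta_n}\big[\operatorname{Var}_\theta(\hat\beta^{w,K})+w\operatorname{Bias}_\theta^2(\hat\beta^{w,K})-J_{w,K}(\omega_\theta)\big]\le0 .$$

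*Proof.* It suffices to consider sequences along which all $s_k,\omega_k$ converge, allowing $s_k\to\infty$. Let $\omega$ be the limiting profile. Whiten by $S$. Then $T$ has spectrum in $[\kappa^{-2},\kappa^2]$, and $\|T-I\|\to0$ in probability.

Define $Z$ and $f_k$ as in Proposition 1, and put $F=(f_1,\dots,f_{r+1})$. Then $y=\sum_{k\ge0}\sqrt{\omega_k}f_k$. Write any vector as $x=\sum_{k\ge1}a_ks_k^{-1/2}u_k+x_\perp$, with $x_\perp$ orthogonal to the frame. We have $Xx=Fa+Zx_\perp$ and $\|x\|_\Sigma^2=\|a\|^2+\|x_\perp\|^2$. Consequently,

$$\|x\|_\Sigma^2\le\chi\,x'(\hat\Sigma+I)x,\qquad \chi=1+\frac{2(1+\|Z\|^2/n)}{\lambda_{\min}(F'F/n)}. \tag{18}$$

Each fixed moment of $\chi$ is bounded for large $n$. Since $\hat\beta_i'(\hat\Sigma+\lambda_iT)\hat\beta_i\le\|y\|^2/n$, the same is true of $\|\hat\beta_i\|_\Sigma$.

Let $\hat\beta_i^\circ$ be the ridge estimator with $T=I$. The difference $\Delta=\hat\beta_i-\hat\beta_i^\circ$ solves $(\hat\Sigma+\lambda_iT)\Delta=\lambda_i(I-T)\hat\beta_i^\circ$. By (18), $\|\Delta\|_\Sigma\to0$ in probability. Moreover,

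$$\lambda_i\hat H_i=\min_x\{\|y-Xx\|^2/n+\lambda_ix'Tx\},$$

so replacing $T$ by $I$ changes $\hat H_i$ by a relative amount $o_P(1)$. We may therefore take $T=I$.

Put $G_i=(ZZ'/n+\lambda_iI)^{-1}$. Since $\lambda_i=\sqrt\gamma(\rho_i+\rho_i^{-1})-1-\gamma$, the generating function of (14) gives

$$(x+\lambda_i)^{-1}=\gamma^{-1/2}\sum_{j\ge0}\rho_i^{j+1}Q_j(x)$$

on the support of $\varsigma$. By (13),

$$\frac{\operatorname{tr}G_i}{n}\to\frac1{\mu_i},\qquad \frac{\operatorname{tr}(G_iZZ'G_l)}{n^2}\to\frac{\gamma}{(1+\mu_i)(1+\mu_l)-\gamma}. \tag{19}$$

Minimizing the ridge objective over $x_\perp$ gives $x_\perp=Z'G_i(y-Fa)/n$ and

$$\hat H_i=\min_a\Big\{\frac1n(y-Fa)'G_i(y-Fa)+\sum_{k\ge1}\frac{a_k^2}{s_k}\Big\}.$$

By independence and (19), $f_k'G_if_l/n\to\mathbb 1(k=l)/\mu_i$ in probability. The minimizer therefore satisfies $a_k\to\sqrt{\omega_k}\,s_k/(s_k+\mu_i)$, and $\hat H_i\to H_i(\omega)$. Also $\hat H_0\to H_0(\omega)$.

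The continuous functions $H_i$ separate the points of $\mathcal P$. Indeed, a Stieltjes transform is determined by its values at the $\mu_i$, and $H_0$ then determines the mass at infinity. By compactness, $\hat\omega\to\omega$ and $\hat c\to c=c_K(\omega)$ in probability.

The vector $\hat c$ is bounded. The moment bounds above thus give, in $L^2$ for the norm $\|\cdot\|_\Sigma$,

$$\hat\beta^{w,K}=\sum_{k\ge1}\Big(\sum_i\frac{c_is_k}{s_k+\mu_i}\Big)\sqrt{\frac{\omega_k}{s_k}}\,u_k+\sum_{k\ge0}\sqrt{\omega_k}\sum_i\frac{c_i\mu_i}{s_k+\mu_i}\frac{Z'G_if_k}{n}+o(1).$$

The first sum is deterministic. The second is centred and orthogonal to the frame. By (19), $\operatorname{Var}+w\operatorname{Bias}^2$ tends to $\mathcal J_w(c,\omega)\le J_{w,K}(\omega)$. ∎

**Proof of Theorem 1(ii) and Theorem 2(ii).** Let $w^{(j)}$ be any positive sequence. By Lemmas 2 and 5, there are integers $K^{(j)}$ and an increasing sequence $N_j$ such that the estimator with parameters $(w^{(j)},K^{(j)})$ satisfies

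$$\operatorname{Var}_\theta+w^{(j)}\operatorname{Bias}_\theta^2\le J_{w^{(j)}}(\omega_\theta)+1/j\qquad(n\ge N_j,\ \theta\in\Theta_n).$$

Use these parameters for $N_j\le n<N_{j+1}$. The choice $w^{(j)}=w$ proves Theorem 1(ii).

With $w^{(j)}=j$, the right side is at most $V(\omega_\theta)+1/j$. This gives the variance bound in Theorem 2(ii). By Lemma 3, it also gives $\operatorname{Bias}_\theta^2\le(V_r+1)/j$. ∎

**Proof of Theorem 2(i) and Theorem 3.** For an asymptotically unbiased sequence, Theorem 1(i) and Lemma 2 bound the limiting variance below by $J_w(\omega)$ for every $w$. Letting $w\to\infty$ proves Theorem 2(i).

Every profile with finite atoms is realized in $\Theta_n$ for large $n$, with $S=I$ and a suitable frame. Theorem 3 now follows from Theorem 2 and Lemma 3. ∎

**Proof of Corollary 1.** The lower bound follows from Theorem 2(i) and the first paragraph of the proof of Lemma 3.

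For the upper bound, take the optimal $\psi$ for $\sigma^2\delta_0+t\delta_1$ with $b=(1,0)$. At each diverging atom, set $b_k=0$ and $g_k=\psi/(\zeta-z_k)$. Then $\|g_k\|\le\|\psi\|/(|z_k|-1)\to0$. Thus $\limsup V(\omega_{\theta_n})\le v(t,\sigma^2)$, and Theorem 2(ii) applies. ∎

### S4 | Proof of Theorem 4

As $r\to\infty$, (9) tends to the asserted bound. For $\gamma<1$, OLS is unbiased with variance $\sigma^2p/(n-p-1)$. The case $r_n\to\infty$ follows because the lower bound in Theorem 3 applies to every fixed rank and does not use $d_n\xi_n\to0$.

Now let $d_n\ge n^{1/2+\eta}$, where we may assume that $\eta<1/2$. We show that sparse covariances can imitate any fixed number of weak factors. The argument combines moment matching (Cai & Low, 2011) with Lindeberg's replacement method. The accumulation of many undetectable entries also underlies the covariance lower bound of Cai and Zhou (2012).

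Fix a profile $\omega$ with finitely many signal atoms in $[1,\kappa)$, total signal mass below $\tau^2$, and $\sigma\in(\sigma_-,\sigma_+)$. Consider the model of Proposition 1 for this profile, with $\Sigma_U=I+H$ and coefficient vector $\beta_U$. With probability tending to one, $\|H\|_\infty\le C\log p/p$. We work on this event.

*Matching laws.* Put

$$a=n^{-(1+\eta)/2},\qquad \epsilon=\frac{n^{1/2+\eta}}{2p},\qquad t=n^{-1/8},$$

and fix an integer $N>2/\eta$. Let $\pi_0$ put mass $1-\epsilon$ at $0$ and mass $\epsilon/(2N)$ at each point $\pm ja/N$, $1\le j\le N$.

Let $l_x$ be the Lagrange basis polynomials of these $2N+1$ points. For $|h|\le C\log p/p$, define

$$\pi_h(\{x\})=\int l_x(h+x')\,d\pi_0(x').$$

The masses sum to one and differ from those of $\pi_0$ by $O(|h|/a)=o(\epsilon)$. Thus, for large $n$, $\pi_h$ is a probability measure with mass at most $3\epsilon/2$ away from zero. Its first $2N$ moments equal those of $\pi_0$ shifted by $h$.

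*Two experiments.* Given $U$, let $W^0$ and $W^1$ be symmetric matrices with independent entries on and above the diagonal, such that

$$W^0_{ij}-H_{ij}\sim\pi_0,\qquad W^1_{ij}\sim\pi_{H_{ij}}.$$

In experiment $e\in\{0,1\}$, replace the predictor covariance by $(1+t)I+W^e$. Keep the response variance and the predictor–response covariances unchanged. If $\|W^e-H\|>t$, define the data arbitrarily.

The matrix Bernstein inequality (Tropp, 2012) states that independent centred symmetric $p\times p$ matrices with $\|Y_i\|\le R$ and $\|\sum_i\mathbb EY_i^2\|\le\nu$ satisfy

$$\Pr\Big(\Big\|\sum_iY_i\Big\|\ge x\Big)\le2p\exp\Big\{-\frac{x^2}{2\nu+2Rx/3}\Big\}.$$

Here $R\le2a$ and $\nu\le p\epsilon a^2\le n^{-1/2}$. Hence $\|W-H\|\le t/2$ except with probability $2p\exp(-n^{1/4}/C)$. This holds for $W^0$, for $W^1$, and for every hybrid of their entries, also when one entry is replaced by its mean.

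Up to this exceptional event, experiment 0 is a randomization of the original model. One draws $W^0-H$, whose law does not depend on $U$, and adds independent $N(0,tI+W^0-H)$ noise to each predictor vector.

In experiment 1, the parameter belongs to $\Theta_n$, with $L=0$, with probability tending to one. The row sparsity follows from a binomial tail bound. The other constraints hold because the joint covariance has changed by $O(t)$ in spectral norm. On the same event, $\Sigma\succeq I$ and $\|\beta-\beta_U\|=O(t)$.

*The experiments are close.* Replace the entries of $W^0$ by those of $W^1$ one at a time. Condition on $U$ and on the other entries, outside the exceptional event. Let $f_x$ be the density of the sample when the current entry equals $x$, with $|x|\le2a$.

The joint covariance has spectrum in a fixed compact subset of $(0,\infty)$, and its derivative in $x$ has rank at most two. Under $f_x$, the first derivative of $\log f_x$ is a centred sum, and is $O(\sqrt n)$ in every $L^q$. Each higher derivative is $O(n)$. The chain rule and Hölder's inequality give

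$$\|\partial_x^jf_x\|_{L^1}\le C_jn^{j/2}.$$

In the Taylor expansion of $f_x$, the terms of order at most $2N$ cancel between the two laws. One replacement therefore costs at most $C(\sqrt n\,a)^{2N+1}$ in total variation. There are at most $p^2$ replacements, and $p^2n^{-\eta(2N+1)/2}\to0$. The total variation distance between the two joint laws of $(U,X,y)$ thus tends to zero.

*Transfer of the lower bound.* Suppose that an asymptotically unbiased sequence has $\sup_{\Theta_n}\operatorname{Var}_\theta\le\ell<\infty$ along a subsequence. Project it onto a Euclidean ball of radius $R_n\to\infty$, and call the result $\tilde\beta$. Choose $R_n$ so that $R_n^2$ times each exceptional probability above, and times the total variation distance, tends to zero.

As in Section S2, projection changes the mean by $O(1/R_n)$ on $\Theta_n$. It does not increase the distance to $\beta$, which lies in the ball for large $n$. In experiment 1, therefore,

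$$\mathbb E\|\tilde\beta-\beta_U\|^2\le\ell+o(1),\qquad \mathbb E\,u_k'(\tilde\beta-\beta_U)\to0\quad\text{for every }k.$$

The same relations hold in experiment 0, where $\tilde\beta$ is a randomized estimator in the model of Proposition 1. Apply that proposition with $\bar\beta=\beta_U$. Then $b=(1,0,\dots,0)$, and Lemma 1 gives $\ell\ge V(\omega)$.

By Lemma 3 and the continuity of (9) in $(\tau,\sigma_+)$, the profiles allowed here approach $V_r$ for every $r$. Hence $\ell\ge V_r$ for every $r$, which proves the theorem. ∎
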